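\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\sgn}{sgn}

\title{The variance of the hyperbolic-type point process revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Demni and Lazag on the variance of the number of particles of the hyperbolic-type point process in the disc $\{|z|<r\}$ as $r \rightarrow 1^-$. It covers every field strength $\nu>1/2$ and every level $0 \leq m<\nu-1/2$. A cancellation by antisymmetry replaces the computation of the area between two hyperbolic circles, and the constant is read off from the length of a single arc. The same argument gives Shirai's result for the Ginibre-type point process and, in the hyperbolic case, the second term of the asymptotics.
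\end{abstract}

\maketitle

\section{Introduction}
A point process is determinantal when its correlation functions are the minors of a single kernel. Such processes go back to Macchi's work on fermions (\cite{Mac}), and every locally trace-class orthogonal projection defines one (\cite{Sos}, \cite{ShiTak}). The projection onto the Fock space gives the Ginibre process. The projection onto the Bergman space gives the zeros of the Gaussian power series of Peres and Vir\'ag (\cite{Per-Vir}), and weighted Bergman spaces with integer weights arise from matrix-valued series (\cite{Kri}).

These spaces are the lowest eigenspaces of the Landau Laplacians of the plane and of the Poincar\'e disc. The higher eigenspaces lead to Shirai's Ginibre-type processes (\cite{Shi}) and to the hyperbolic-type processes of Demni and Lazag (\cite{Dem-Laz}). The main theorem of \cite{Dem-Laz} states that, for the latter, the variance of the number $N_r$ of particles in $D_r = \{|z|<r\}$ is equivalent to an explicit constant times $1/(1-r^2)$ as $r \rightarrow 1^-$. The proof there reduces the variance to the hyperbolic area of a lune, the part of a translate of $D_r$ lying outside $D_r$. That area is turned into an incomplete hypergeometric integral, whose limit is then evaluated. Lunes are also the tool of Abreu, Balazs and Jak\v{s}i\'c for the affine ensembles (\cite{ABJ}), and of Lazag for lower bounds on Gromov hyperbolic spaces (\cite{Laz}). At the lowest level, one can instead use the independence of the moduli of the particles, as in \cite{Fen-Lam} and \cite{BGL}. A spectral approach to number variances in hyperbolic spaces is developed in \cite{Bjo-Byl}.

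In this paper, we prove the theorem of Demni and Lazag for all admissible parameters without computing any lune. The variance is an integral over the pairs $(z,w)$ with $|w|<r\leq|z|$. We drop the constraint on $z$ and insert the factor $\sgn(|z|-|w|)$, so that the added pairs cancel each other. The inner integral then no longer depends on $r$. Once $w$ is moved to the origin, its angular part is the mean of $\sgn(a-\cos\theta)$ for a number $a$ which does not depend on $\theta$. The variance is therefore the integral over $D_r$ of a bounded radial function having a limit at the boundary, and the theorem follows. The use of M\"obius invariance and the parallel with the flat case are taken from \cite{Dem-Laz}. The cancellation is an analytic form of a classical fact: the common chord of two equal discs cuts their intersection into two congruent caps. We have not seen it applied to this problem.

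Section 2 contains the cancellation and illustrates it on the Ginibre-type process. Section 3 proves the theorem, using from section 2 only Proposition \ref{pro1} and the identity \eqref{Mean}. It ends with a remark giving the second term of the asymptotics. Section 4 makes the formulas explicit at the lowest level.

\section{A cancellation and the Ginibre-type point process}
Let $E$ be the complex plane or the unit disc $\mathbb{D}$, and let $\mu$ be a Radon measure on $E$. Let $K$ be a continuous kernel which is the reproducing kernel of a closed subspace of $L^2(E,\mu)$. In particular,
\begin{equation}\label{Rep}
K(z,w) = \overline{K(w,z)}, \qquad K(w,w) = \int_E |K(z,w)|^2\mu(dz).
\end{equation}
\begin{defi}
The determinantal point process with kernel $K$ is the random locally finite subset of $E$ whose $k$-th correlation function with respect to $\mu$ is $\det(K(z_i,z_j))_{1 \leq i,j \leq k}$, for every $k \geq 1$.
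\end{defi}

We write $N_r$ for its number of particles in $D_r$, with $r<1$ if $E = \mathbb{D}$, and we set $\sgn(0)=0$.

\begin{pro}\label{pro1}
The variance of $N_r$ is given by
\begin{equation}\label{Sign}
\mathrm{Var}(N_r) = \int_{D_r}\mu(dw)\int_E \sgn(|z|-|w|)\,|K(z,w)|^2\mu(dz).
\end{equation}
\end{pro}
\begin{proof}
All the integrals converge absolutely by \eqref{Rep}. The first two correlation functions and \eqref{Rep} give the usual formula
\begin{equation*}
\mathrm{Var}(N_r) = \int_{D_r}K(w,w)\mu(dw) - \int_{D_r}\int_{D_r}|K(z,w)|^2\mu(dz)\mu(dw) = \int_{D_r}\mu(dw)\int_{E\setminus D_r}|K(z,w)|^2\mu(dz).
\end{equation*}
This is the contribution of $z \notin D_r$ to \eqref{Sign}, since the sign equals $1$ there. The contribution of $z \in D_r$ is zero, because the integrand changes sign when $z$ and $w$ are exchanged.
\end{proof}

We shall combine \eqref{Sign} with the identity
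\begin{equation}\label{Mean}
\frac{1}{2\pi}\int_{-\pi}^{\pi}\sgn(a-\cos\theta)\,d\theta = 1 - \frac{2}{\pi}\arccos(1\wedge a) = \frac{2}{\pi}\arcsin(1\wedge a), \qquad a \geq 0,
\end{equation}
which holds because the integrand equals $-1$ for $|\theta|<\arccos(1 \wedge a)$ and $1$ almost everywhere else.

Let us first see how this works in the plane. The Ginibre-type point process at level $n \geq 0$ corresponds to
\begin{equation*}
\mu(dz) = e^{-|z|^2}\frac{dz}{\pi}, \qquad K_n(z,w) = e^{z\overline{w}}L_n(|z-w|^2),
\end{equation*}
where $dz$ is the Lebesgue measure and $L_n$ is the Laguerre polynomial (\cite{Shi}). Thus
\begin{equation*}
|K_n(z,w)|^2\mu(dz)\mu(dw) = F_n(|z-w|)\,dz\,dw, \qquad F_n(x) := \pi^{-2}e^{-x^2}L_n(x^2)^2.
\end{equation*}
Put $z = w-u$ and $\theta = \arg u - \arg w$. Then $|z|^2-|w|^2 = |u|^2 - 2|u||w|\cos\theta$, so \eqref{Sign} and \eqref{Mean} give
\begin{equation*}
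\mathrm{Var}(N_r) = \int_{\mathbb{C}}F_n(|u|)\,du\int_0^r 4t\arcsin\left(1\wedge\frac{|u|}{2t}\right)dt.
\end{equation*}
The inner integrand is at most $\pi|u|$ and tends to $2|u|$ as $t \rightarrow \infty$. By dominated convergence, we recover the linear growth found by Shirai:
\begin{equation*}
\lim_{r \rightarrow \infty}\frac{\mathrm{Var}(N_r)}{r} = 2\int_{\mathbb{C}}|u|F_n(|u|)\,du = \frac{2}{\pi}\int_0^{\infty}\sqrt{s}\,e^{-s}L_n(s)^2ds.
\end{equation*}

\section{The hyperbolic-type point process}
We keep the notation of \cite{Dem-Laz}. Set $\lambda_{\nu}(dz) := (1-|z|^2)^{2\nu-2}dz$ on $\mathbb{D}$, so that $\lambda_0$ is the hyperbolic area and
\begin{equation}\label{Area}
\lambda_0(D_r) = \frac{\pi r^2}{1-r^2}.
\end{equation}
For $w \in \mathbb{D}$, the M\"obius map $g_w(u) := (w-u)/(1-\overline{w}u)$ is an involution of $\mathbb{D}$ which preserves $\lambda_0$ and satisfies
\begin{equation}\label{Mob}
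1-|g_w(u)|^2 = \frac{(1-|w|^2)(1-|u|^2)}{|1-\overline{w}u|^2}.
\end{equation}
The hyperbolic distance is normalized by $\tanh d(z,w) = |g_w(z)|$.

Fix a real number $\nu>1/2$ and an integer $m$ with $0 \leq m<\nu-1/2$, and put $\alpha := 2(\nu-m)-1>0$. These are exactly the parameters for which the Landau Laplacian with field strength $\nu$ has an $m$-th hyperbolic Landau level. The corresponding eigenspace in $L^2(\mathbb{D},\lambda_{\nu})$ has the reproducing kernel (\cite{EGIM})
\begin{equation*}
G_m^{\nu}(z,w) = \frac{\alpha}{\pi}(1-z\overline{w})^{-2\nu}\left(1-|g_w(z)|^2\right)^{-m}P_m^{(0,\alpha)}\left(1-2|g_w(z)|^2\right),
\end{equation*}
where $P_m^{(0,\alpha)}$ is the Jacobi polynomial.

\begin{defi}[\cite{Dem-Laz}]
The hyperbolic-type point process with parameters $(\nu,m)$ is the determinantal point process on $\mathbb{D}$ with kernel $G_m^{\nu}$ and reference measure $\lambda_{\nu}$. The variance under its law is written $\mathrm{V}_m^{\nu}$.
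\end{defi}

By \eqref{Mob}, we have
\begin{equation}\label{Inv}
|G_m^{\nu}(z,w)|^2\lambda_{\nu}(dz)\lambda_{\nu}(dw) = f_{\nu,m}(d(z,w))\lambda_0(dz)\lambda_0(dw),
\end{equation}
where
\begin{equation*}
f_{\nu,m}(x) := \left[\frac{\alpha}{\pi}(1-\tanh^2x)^{\nu-m}P_m^{(0,\alpha)}(1-2\tanh^2x)\right]^2.
\end{equation*}
The rotation-invariant measure
\begin{equation*}
\sigma(du) := f_{\nu,m}(d(u,0))\lambda_0(du) = \frac{\alpha^2}{\pi^2}(1-|u|^2)^{\alpha-1}\left[P_m^{(0,\alpha)}(1-2|u|^2)\right]^2du
\end{equation*}
is finite and non zero, since $\alpha>0$. The variance is expressed through $\sigma$ as follows.

\begin{pro}\label{pro2}
For $0<r<1$,
\begin{equation}\label{Exact}
\mathrm{V}_m^{\nu}(N_r) = \int_{D_r}I(|w|)\lambda_0(dw), \qquad I(t) := \frac{2}{\pi}\int_{\mathbb{D}}\arcsin\left(1\wedge\frac{(1+t^2)|u|}{2t}\right)\sigma(du), \quad 0<t\leq1.
\end{equation}
\end{pro}

The theorem of Demni and Lazag will follow by letting $t \rightarrow 1^-$ in $I(t)$.

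\begin{teo}[\cite{Dem-Laz}]\label{teo1}
For every $\nu>1/2$ and every integer $0 \leq m<\nu-1/2$,
\begin{equation*}
\mathrm{V}_m^{\nu}(N_r) \sim \frac{C_m^{\nu}}{1-r^2}, \qquad r \rightarrow 1^-,
\end{equation*}
where
\begin{equation*}
C_m^{\nu} = \int_{\mathbb{D}}f_{\nu,m}(d(z,0))\arccos(1-2|z|^2)\lambda_0(dz) \in (0,\infty).
\end{equation*}
\end{teo}

\begin{proof}[Proof of Proposition \ref{pro2}]
Insert \eqref{Inv} in \eqref{Sign} and substitute $z = g_w(u)$. This preserves $\lambda_0$, and $d(z,w) = d(u,0)$. Hence
\begin{equation*}
\mathrm{V}_m^{\nu}(N_r) = \int_{D_r}\lambda_0(dw)\int_{\mathbb{D}}\sgn(|g_w(u)|-|w|)\,\sigma(du).
\end{equation*}
Let $u,w \neq 0$ and $\theta = \arg u - \arg w$. By \eqref{Mob}, the difference $|g_w(u)|-|w|$ has the same sign as
\begin{equation*}
|1-\overline{w}u|^2 - (1-|u|^2) = 2|u||w|\left(\frac{(1+|w|^2)|u|}{2|w|} - \cos\theta\right).
\end{equation*}
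Since $\sigma$ is rotation-invariant, we may average over $\theta$, and \eqref{Mean} shows that the inner integral equals $I(|w|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo1}]
As $\sigma$ is finite, $I$ is bounded, and it is continuous on $(0,1]$ by dominated convergence. From $2\arcsin x = \arccos(1-2x^2)$ on $[0,1]$, we get $\pi I(1) = C_m^{\nu}$, which is finite and positive. Now $\lambda_0(D_r) \rightarrow \infty$ as $r \rightarrow 1^-$, so the mean value of $I(|w|)$ over $D_r$ tends to $I(1)$. By \eqref{Exact} and \eqref{Area},
\begin{equation*}
\mathrm{V}_m^{\nu}(N_r) \sim I(1)\lambda_0(D_r) \sim \frac{C_m^{\nu}}{1-r^2}. \qedhere
\end{equation*}
\end{proof}

\begin{rem}[Horodiscs]
The sign in the proof of Proposition \ref{pro2} is negative when $u$ lies in the hyperbolic disc with center $w$ whose boundary passes through the origin. As $w$ tends to a boundary point, this disc becomes a horodisc, which contains less than half of each circle centered at the origin. In the plane it becomes a half-plane, which contains exactly half. This is why the variance has the order of the area in the first case and a smaller order in the second. Horoballs arise in a similar way for hyperbolic Boolean models in \cite{HLS}.
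\end{rem}

\begin{rem}[The second term]
Under the assumptions of Theorem \ref{teo1}, formula \eqref{Exact} also gives
\begin{equation}\label{Second}
-C_m^{\nu} \leq \mathrm{V}_m^{\nu}(N_r) - \frac{C_m^{\nu}}{1-r^2} \leq -\frac{C_m^{\nu}}{2}, \qquad 0<r<1,
\end{equation}
and the middle term increases to $-C_m^{\nu}/2$ as $r \rightarrow 1^-$. Indeed, this term equals
\begin{equation*}
-C_m^{\nu} + \int_{D_r}\big(I(|w|)-I(1)\big)\lambda_0(dw),
\end{equation*}
and $I$ is non increasing. It is therefore enough to show that the same integral over $\mathbb{D}$ equals $C_m^{\nu}/2$. Put $k(t) := 2t/(1+t^2)$. By \eqref{Area},
\begin{equation*}
\lambda_0\{w : k(|w|)<x\} = \frac{\pi}{2}\left(\frac{1}{\sqrt{1-x^2}}-1\right), \qquad 0<x<1.
\end{equation*}
Moreover,
\begin{equation}\label{Layer}
\arcsin\left(1\wedge\frac{\rho}{k}\right) = \int_0^{\pi/2}{\bf 1}_{\{k\sin\varphi<\rho\}}\,d\varphi, \qquad 0<\rho<1, \quad 0<k\leq1.
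\end{equation}
Tonelli's theorem and the substitution $\cos\varphi = s\sqrt{1-\rho^2}$ then give
\begin{align*}
\frac{2}{\pi}\int_{\mathbb{D}}\left[\arcsin\left(1\wedge\frac{\rho}{k(|w|)}\right)-\arcsin\rho\right]\lambda_0(dw) & = \int_{\arcsin\rho}^{\pi/2}\left(\frac{\sin\varphi}{\sqrt{\sin^2\varphi-\rho^2}}-1\right)d\varphi
\\& = \int_0^1\frac{ds}{\sqrt{1-s^2}} - \frac{\pi}{2} + \arcsin\rho = \arcsin\rho.
\end{align*}
Taking $\rho = |u|$ and integrating against $\sigma(du)$, we obtain $C_m^{\nu}/2$, as required.
\end{rem}

\section{The lowest level and the formula of Peres and Vir\'ag}
When $m=0$, the kernel $G_0^{\nu}$ is a weighted Bergman kernel, $\alpha = 2\nu-1$, and
\begin{equation*}
\sigma\{u : |u|>\rho\} = \frac{\alpha}{\pi}(1-\rho^2)^{\alpha}, \qquad 0 \leq \rho \leq 1.
\end{equation*}
Inserting \eqref{Layer} in the definition of $I$, we find
\begin{equation*}
I(t) = \frac{2\alpha}{\pi^2}\int_0^{\pi/2}\left(1-\frac{4t^2\sin^2\varphi}{(1+t^2)^2}\right)^{\alpha}d\varphi.
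\end{equation*}
At $t=1$ this is a Wallis integral, so that for every $\nu>1/2$,
\begin{equation*}
C_0^{\nu} = \frac{2\alpha}{\pi}\int_0^{\pi/2}\cos^{2\alpha}\varphi\,d\varphi = \frac{\Gamma(2\nu-1/2)}{\sqrt{\pi}\,\Gamma(2\nu-1)}.
\end{equation*}
For $\nu=1$, we have $C_0^1 = 1/2$ and $\pi I(t) = (1+t^4)/(1+t^2)^2$. Proposition \ref{pro2} then yields
\begin{equation*}
\mathrm{V}_0^1(N_r) = \int_0^{r^2}\frac{1+s^2}{(1-s^2)^2}\,ds = \frac{r^2}{1-r^4} = \frac{1}{2(1-r^2)} - \frac{1}{2(1+r^2)}.
\end{equation*}
This is the variance computed in \cite{Per-Vir}, and its last form agrees with \eqref{Second}.

\end{document}
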